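\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\den}{\boldsymbol m}
\newcommand{\rt}{\mathrm r}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\nrm}{\mathrm{normalize}}
\newcommand{\Dsq}{\mathsf D_2^2}
\newcommand{\msum}{\|\underline m\|_1}
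\newcommand{\Exp}{\overline{\exp}}
\newcommand{\Log}{\overline{\log}}

\title{U-Nets as Exact Inference in a Perturbed Model:\\ A Short Proof of Efficient Denoising in\\ Generative Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei proved that empirical risk minimization over U-Nets learns the Bayes denoiser of a generative hierarchical model from polynomially many samples. The proof compares the network with belief propagation layer by layer, and controls generalization by gradient estimates and chaining.

We give a short proof whose only outside ingredient is Hoeffding's inequality. Viewed from one output coordinate, the U-Net is a recursion that crosses each edge of the tree once. For suitable weights, expanding this recursion shows that the output is an exact mean under a slightly reweighted posterior. The same recursion controls the dependence on the weights, and a single grid then replaces chaining. The model, the network and the estimator are unchanged. The bound has explicit constants, and the factor $18^L d$ of the original, for a tree of height $L$ with $d$ leaves, becomes the number of edges. The argument also gives the companion theorem on classification with ConvNets.
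\end{abstract}

\section{Introduction}

The U-Net \cite{RFB15}, an encoder and a decoder joined by long skip connections, is a standard architecture for denoising and diffusion modeling. Mei \cite{Mei} explained this design using generative hierarchical models (GHMs), which are graphical models on trees. Belief propagation computes the Bayes denoiser of a GHM in two sweeps, and a U-Net can imitate them. The main theorem of \cite{Mei} turns this into a sample complexity bound.

The proof in \cite{Mei} rests on fourteen lemmas and two propositions. It passes from the posterior to belief propagation, then to a logarithmic message passing algorithm, then to an approximation of that algorithm, and finally to the network. One induction follows the errors through the encoder, and another follows them through the decoder. Generalization requires a system of norm and gradient recursions, together with a chaining bound imported from \cite{Bai23}.

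Our proof starts from the following observation:
\begin{center}
\emph{Seen from one output coordinate, a U-Net crosses every edge of the tree exactly once.}
\end{center}
This holds for all weights, because the skip connection subtracts the same vector that pooling added. It leads to three simplifications.
\begin{itemize}
\item \textbf{No propagation of message errors.} The relative error of a block is one more factor on its edge. Multiplying out the recursion gives the posterior times these factors, so we compare the network directly with Bayes' formula. Exact messages, and the stability of their updates, never enter.
\item \textbf{One construction for a block.} A single polygon, read in two directions, supplies both hidden layers. We measure the error before taking logarithms, where each layer costs at most one grid step.
\item \textbf{No gradients and no chaining.} One scalar inequality bounds the effect of changing the weights. We discretize the weights at a scale whose cost is below the approximation error. This scale is independent of the sample size $n$, so a union bound suffices and no factor $\log n$ is lost.
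\end{itemize}
Section~\ref{sec:model} defines the model, Section~\ref{sec:dns} states the main theorem, and Section~\ref{sec:cls} treats classification. The entire proof of the main theorem is in Appendices~\ref{app:prelim}--\ref{app:main}. It uses one proposition and four short lemmas, and no result of \cite{Mei}.

\section{The generative hierarchical model}\label{sec:model}

Let $(\cV,\cE)$ be a tree of height $L\ge1$, with root $\rt$ and layers $\cV^{(0)}=\{\rt\},\cV^{(1)},\dots,\cV^{(L)}$. We write $\pa(v)$ for the parent of $v$ and $\cC(v)$ for its set of children. Each node of layer $\ell-1$ has $m^{(\ell)}\ge1$ children, distinguished by their ranks $\iota(v)\in[m^{(\ell)}]$. Put $d=|\cV^{(L)}|$ and $\msum=\sum_\ell m^{(\ell)}$. Then $|\cE|\le Ld$, and $|\cE|<2d$ if all $m^{(\ell)}\ge2$.

\paragraph{The distribution.} Each node carries a variable $x_v\in[S]$, where $S\ge2$. The edge joining $v\in\cV^{(\ell)}$ to its parent carries a potential $\psi_v=\psi^{(\ell)}_{\iota(v)}$, which depends only on the layer and rank of $v$. The joint law is
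\begin{equation}\tag{GHM}
\mu_\star(x_\cV)\ \propto\ \prod_{v\ne\rt}\psi_v(x_{\pa(v)},x_v).
\end{equation}
The leaves form the covariate $\bx\in[S]^d$, and $y=x_\rt$ is the label. This is the model of \cite{Mei} under its Assumption~1 (factorization). Its Assumption~2 is our only other hypothesis.

\begin{assumption}[Bounded potentials]\label{ass}
Every value of every $\psi_v$ lies in $[1/K,K]$.
\end{assumption}

\section{Denoising in GHMs}\label{sec:dns}

Let $\bz=\bx+\bg$, with $\bg\sim\mathcal N(0,\mathbf I_d)$ independent of $x_\cV$. From $n$ independent copies $(\bx_i,\bz_i)$ we wish to learn $\den_\star(\bz)=\E[\bx\mid\bz]$. The error of a denoiser $\den$ is
\[
\Dsq(\den,\den_\star)=d^{-1}\,\E_{\bz}\|\den(\bz)-\den_\star(\bz)\|_2^2 .
\]

\paragraph{The U-Net architecture.} We use the network of \cite{Mei}. A \emph{block} of width $D$ is a map
\[
\NN(h)=W_1\,\ReLU\big(W_2\,\ReLU(W_3[h;1])\big),\qquad W_1\in\R^{S\times D},\ W_2\in\R^{D\times D},\ W_3\in\R^{D\times(S+1)}.
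\]
Each $v\ne\rt$ has two blocks, $\NN_{\downarrow,v}$ and $\NN_{\uparrow,v}$, which it shares with all nodes of the same layer and rank. Let $\nrm(h)_s=h_s-\max_t h_t$. The input enters through the vectors $\phi_v=(-(s-z_v)^2/2)_{s\in[S]}$ at the leaves, and we set $\phi_v=0$ elsewhere. The network computes
\begin{equation}\tag{UNet}\label{eq:unet}
\begin{aligned}
h_v&=\phi_v+\textstyle\sum_{u\in\cC(v)}q_u, &\qquad q_v&=\NN_{\downarrow,v}(\nrm(h_v)),\\
b_\rt&=h_\rt, & b_v&=\NN_{\uparrow,v}(\nrm(b_{\pa(v)}-q_v))+h_v\quad(v\neq\rt).
\end{aligned}
\end{equation}
The first line is the encoder and the second is the decoder. With $\bW$ denoting the list of all weight matrices, the output at a leaf $o$ is $\den_\NN^\bW(\bz)_o=\sum_{s\in[S]}s\cdot\softmax(b_o)_s$.

\paragraph{The ERM estimator.} Let $\cW_{D,B}$ consist of the $\bW$ of width $D$ whose matrices all have operator norm at most $B$. The estimator is any
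\begin{equation}\label{eq:erm}
\widehat\bW\in\operatorname*{arg\,min}_{\bW\in\cW_{D,B}}\ \frac1{nd}\sum_{i=1}^n\|\bx_i-\den_\NN^\bW(\bz_i)\|_2^2 .
\end{equation}

\paragraph{Sample complexity bound.} Our main result is the following form of \cite[Theorem 4]{Mei}.

\begin{theorem}[U-Nets learn the Bayes denoiser]\label{thm:main}
Under Assumption~\ref{ass}, for all $D\ge1$, $B\ge(SD)^2$ and $\eta\in(0,1)$, the estimator \eqref{eq:erm} satisfies
\[
\Dsq(\den_\NN^{\widehat\bW},\den_\star)\le\frac{17\,S^6K^4|\cE|^2}{D^2}+9S^2\sqrt{\frac{LD(D+2S+1)\msum\log B+\log(1/\eta)}{n}}
\]
with probability at least $1-\eta$.
\end{theorem}
Appendix~\ref{app:main} contains the proof.

\begin{remark}[The original statement]\label{rmk:recover}
In \cite{Mei}, $B$ is a sufficiently large polynomial in $(d,S,K,18^L,D)$, and the bound is
\begin{equation}\label{eq:mei}
C\Bigg(\frac{S^6K^4d^2\,18^{2L}}{D^2}+S^2\sqrt{\frac{LD(D+2S+1)\msum\log(d\msum DS\,18^L)+\log(1/\eta)}{n}}\Bigg).
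\end{equation}
Theorem~\ref{thm:main} gives \eqref{eq:mei} whenever $(SD)^2\le B\le(dSKD\,18^L)^c$, with $C$ depending only on $c$. Indeed, $|\cE|\le18^Ld$, and if $D\ge K$ then $\log B\le2c\log(dDS\,18^L)$. If $D<K$, the first term of \eqref{eq:mei} already exceeds the trivial bound $\Dsq\le S^2$.
\end{remark}

\begin{remark}[Sample size]
For error $\varepsilon^2$ it is enough to take $D=\Theta(S^3K^2|\cE|/\varepsilon)$, $B=(SD)^2$ and $n=\widetilde\Theta(LS^{10}K^4|\cE|^2\msum/\varepsilon^6)$, where the tilde hides logarithms. On an $m$-ary tree with $m\ge2$ and fixed $S,K$, this is $\widetilde\Theta(L^2m\,d^2/\varepsilon^6)$. The exponent of $d$ obtained from \eqref{eq:mei} is $2+2\log_m18$.
\end{remark}

\subsection{Proof strategy: U-Nets compute the means of a perturbed posterior}

\paragraph{The U-Net as a single sweep.} Fix a leaf $o$ and direct every edge toward it. To a directed edge $u\to v$ attach the map
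\[
F_{uv}=\begin{cases}\NN_{\downarrow,u}\circ\nrm&\text{if }v=\pa(u),\\ \NN_{\uparrow,v}\circ\nrm&\text{if }u=\pa(v).\end{cases}
\]
Starting from the nodes farthest from $o$, define $a_v\in\R^S$ by
\begin{equation}\tag{Sweep}\label{eq:sweep}
a_v=\phi_v+\sum_{u:\,u\to v}F_{uv}(a_u).
\end{equation}

\begin{proposition}[Two sweeps reduce to one]\label{prop:sweep}
For all weights, all inputs and every leaf $o$, we have $b_o=a_o$.
\end{proposition}
The verification is in Appendix~\ref{app:sweep}. After it, the encoder and decoder need no separate analysis.

\paragraph{Expanding the sweep.} We choose the blocks so that $e^{F_{uv}(a)}$ is proportional to the edge potential applied to $e^a$, up to coordinatewise factors $\theta_{uv}(s)$ close to $1$. The distributive law then identifies $\softmax(a_o)$ as the law of $x_o$ under the probability measure proportional to
\[
\mu_\star(x_\cV\mid\bz)\prod_{u\to v}\theta_{uv}(x_v).
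\]
There is one factor for each edge, which accounts for the following bound.

\begin{theorem}[U-Nets approximate the Bayes denoiser]\label{thm:approx}
Under Assumption~\ref{ass}, for all $D\ge1$ and $B\ge(SD)^2$, some $\bW_0\in\cW_{D,B}$ satisfies
\[
\sup_{\bz\in\R^d}\|\den_\NN^{\bW_0}(\bz)-\den_\star(\bz)\|_\infty\le\frac{4S^3K^2|\cE|}{D}.
\]
\end{theorem}
Appendix~\ref{app:approx} contains the proof. The choice $D=4\lceil S^3K^2d\,18^L/\delta\rceil$ gives error at most $\delta$, which is \cite[Theorem 6]{Mei}.

\section{A by-product: Classification in GHMs}\label{sec:cls}

\paragraph{The ConvNet architecture and its estimator.} The ConvNet of \cite{Mei} has one block $\NN_v$ at each $v\ne\rt$, again shared by layer and rank. The leaf blocks take a scalar input, so their $W_3$ has two columns. The network computes
\[
q_v=\NN_v(x_v)\ \text{ at leaves},\qquad q_v=\NN_v\Big(\nrm\Big(\sum_{u\in\cC(v)}q_u\Big)\Big)\ \text{ at other nodes }v\ne\rt,
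\]
and outputs $\mu_\NN^\bW(\cdot\mid\bx)=\softmax(\sum_{u\in\cC(\rt)}q_u)$. Given $n$ independent copies of $(\bx,y)$, let $\widehat\bW$ minimize the sample mean of $\sum_s(1\{y=s\}-\mu_\NN^\bW(s\mid\bx))^2$ over weights of width $D$ and operator norm at most $B$.

\begin{theorem}[ConvNets learn the Bayes classifier]\label{thm:cls}
Under Assumption~\ref{ass}, if $D\ge S^2K^2$ and $B\ge(SD)^2$, then
\[
\E_{\bx}\big\|\mu_\NN^{\widehat\bW}(\cdot\mid\bx)-\mu_\star(\cdot\mid\bx)\big\|_2^2\le\frac{65\,S^4K^4|\cE|^2}{D^2}+12\sqrt{\frac{LD(D+2S+1)\msum\log B+\log(1/\eta)}{n}}
\]
with probability at least $1-\eta$.
\end{theorem}
Appendix~\ref{app:cls} contains the proof. Since $|\cE|\le3^Ld$ and $K\le D$, this implies \cite[Theorem 1]{Mei} as in Remark~\ref{rmk:recover}.

\section{Further related work}

\paragraph{Contributions of \cite{Mei}.} The setting, the architectures, their correspondence with belief propagation, and the original theorems are due to Mei. So is the plan of using the first hidden layer of a block for the exponential and the second for the logarithm, including the knots for the exponential. We know of no other proof of the U-Net theorem. Our contribution is the shorter argument and the removal of the factors $18^L$ and $3^L$.

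\paragraph{Neural networks and graphical models.} Sclocchi, Favero and Wyart \cite{SFW} used the two sweeps of belief propagation to study diffusion on hierarchical data. Mei and Wu \cite{MW} approximated scores of graphical models by unrolling inference algorithms. Later work treats transformers on a pair of trees with a common root \cite{OLCM}, and weight-sharing networks for discrete diffusion on Markov random fields \cite{KD}. These results concern other network classes.

\paragraph{Errors in sum-product computations.} For exact belief propagation \cite{Pearl}, it is classical that a marginal depends only on the messages directed toward its node. Proposition~\ref{prop:sweep} records that \eqref{eq:unet} keeps this property with arbitrary blocks. Ihler, Fisher and Willsky \cite{IFW} modeled message errors as multiplicative factors and bounded their accumulation; theirs is the closest precedent for our approximation argument. Reading an inexact computation as an exact one on perturbed data is backward error analysis \cite{Higham}. For recent analyses of relative rounding errors in sums of nonnegative products, see \cite{Bryant,CP}.

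\paragraph{Generalization by counting parameters.} Covering a Lipschitz-parametrized network class through its weights is standard; see \cite{LS} for convolutional networks. Lemma~\ref{lem:erm} is the usual bracketing argument \cite{VW}, in one-sided form.

\section{Conclusions and discussion}

The recursion \eqref{eq:sweep} gives both halves of the sample complexity bound. Expanding it gives approximation, and applying the triangle inequality to it gives the continuity needed for generalization. As in \cite{Mei}, the results concern a global minimizer of the empirical risk, and do not address how to find one. We do not claim that the remaining powers of $d$, $S$, $K$ and $1/\varepsilon$ are optimal.

\appendix

\section{Technical preliminaries}\label{app:prelim}

\begin{lemma}[Comparing two distributions]\label{lem:ratio}
Let $\tau\ge0$, and let $\pi,\pi'$ be probability vectors on $[S]$ with $\pi\ge(1-\tau)\pi'$ coordinatewise. Then
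\[
\|\pi-\pi'\|_1\le2\tau,\qquad\Big|\sum_ss\,(\pi_s-\pi'_s)\Big|\le S\tau .
\]
The hypothesis holds for $\pi=\softmax(a)$, $\pi'=\softmax(a')$ and $\tau=2\|a-a'\|_\infty$.
\end{lemma}

\begin{proof}
We have $\|\pi-\pi'\|_1=2\sum_s(\pi'_s-\pi_s)_+\le2\tau$. The second bound follows on replacing the coefficient $s$ by $s-S/2$, which does not change the sum. In the softmax case, $\pi\ge e^{-\tau}\pi'\ge(1-\tau)\pi'$.
\end{proof}

We use Hoeffding's inequality \cite{Hoeffding} in this form: the average of $n$ i.i.d.\ variables in $[-R,R]$ falls more than $t$ below its expectation with probability at most $\exp(-nt^2/(2R^2))$. Write $\E_n$ for the average over an i.i.d.\ sample $\xi_1,\dots,\xi_n$, and $\E$ for the expectation over a fresh copy $\xi$.

\begin{lemma}[ERM on one grid]\label{lem:erm}
Let $f_w(\xi)\in[0,R]$ be measurable in $\xi$ and continuous in $w\in\cW\subset[-B,B]^p$. Suppose that $|f_w(\xi)-f_{w'}(\xi)|\le G(\xi)$ whenever $\|w-w'\|_\infty\le\rho$. Fix $w_0\in\cW$. With probability at least $1-\eta$, every minimizer $\hat w$ of $\E_nf_w$ over $\cW$ satisfies
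\[
\E f_{\hat w}\le\E f_{w_0}+\E G+t,\qquad t=R\sqrt{\frac{2p\log\lceil2B/\rho\rceil+2\log(1/\eta)}{n}}.
\]
\end{lemma}

\begin{proof}
Cut $\cW$ into at most $\lceil2B/\rho\rceil^p$ nonempty cells $Q$ of $\ell_\infty$-diameter at most $\rho$. Put $f_Q=\inf_{w\in Q}f_w$, which is measurable by continuity in $w$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$,
\[
\E(f_Q-f_{w_0})\le\E_n(f_Q-f_{w_0})+t\qquad\text{for all }Q.
\]
For the cell containing $\hat w$, we have $\E_nf_Q\le\E_nf_{\hat w}\le\E_nf_{w_0}$ and $f_{\hat w}\le f_Q+G$. The claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:sweep}}\label{app:sweep}

\begin{proof}
Let $\rt=v_0,v_1,\dots,v_L=o$ be the path to $o$. At a node $v$ off this path, the incoming edges are those from its children. So \eqref{eq:sweep} agrees with the encoder there: $a_v=h_v$, and $v$ sends $q_v$ to its parent.

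On the path we show by induction that $a_{v_\ell}=b_{v_\ell}-q_{v_{\ell+1}}$, with the convention $q_{v_{L+1}}=0$. The term $\phi_{v_\ell}$ and the children off the path together contribute $h_{v_\ell}-q_{v_{\ell+1}}$ to $a_{v_\ell}$. For $\ell=0$ there is no other term, and $h_\rt=b_\rt$. For $\ell\ge1$ the parent contributes, by induction,
\[
\NN_{\uparrow,v_\ell}\big(\nrm(b_{v_{\ell-1}}-q_{v_\ell})\big)=b_{v_\ell}-h_{v_\ell}.
\]
Adding the two contributions completes the induction, and $\ell=L$ gives $a_o=b_o$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Put $\gamma=2S^2K^2/D$, so that the asserted bound is $2S|\cE|\gamma$. Both denoisers have coordinates in $[1,S]$, so we may assume $\gamma<1$. Let $\NN_{\downarrow,v}$ and $\NN_{\uparrow,v}$ be the blocks given by Lemma~\ref{lem:block} below for the matrix $\psi_v/(SK)$ and for its transpose. They depend only on layer and rank. Each weight matrix has at most $(SD)^2$ entries, all of size at most $D$, so its operator norm is at most $SD^2\le B$. This defines $\bW_0\in\cW_{D,B}$.

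Fix $\bz$ and a leaf $o$. Write $\psi_{uv}(x_u,x_v)$ for the potential on the edge $u\to v$, whichever endpoint is the parent, and write $a_v(s)$, $\phi_v(s)$ for coordinates. Exponentiate \eqref{eq:sweep} and apply Lemma~\ref{lem:block}. Since $\nrm$ only subtracts a constant, there are numbers $\theta_{uv}(s)\in[1-\gamma,1+\gamma]$ such that, as functions of $x_v\in[S]$,
\[
e^{a_v(x_v)}\ \propto\ e^{\phi_v(x_v)}\prod_{u:\,u\to v}\ \sum_{x_u\in[S]}\theta_{uv}(x_v)\,\psi_{uv}(x_u,x_v)\,e^{a_u(x_u)}.
\]
These numbers depend on $\bz$, which is fixed. Substitute this relation into itself, starting at $o$. The subtrees that feed into a node are disjoint, so every node and every edge appears once:
\begin{equation}\label{eq:expand}
e^{a_o(s)}\ \propto\sum_{x_\cV:\,x_o=s}\ \prod_{v}e^{\phi_v(x_v)}\prod_{u\to v}\psi_{uv}(x_u,x_v)\theta_{uv}(x_v)\ \propto\sum_{x_\cV:\,x_o=s}\mu_\star(x_\cV\mid\bz)\prod_{u\to v}\theta_{uv}(x_v).
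\end{equation}
The second step is Bayes' formula. The last product lies between $(1-\gamma)^{|\cE|}$ and $(1+\gamma)^{|\cE|}$. Normalizing over $s$ and using Bernoulli's inequality, we get
\begin{equation}\label{eq:lower}
\softmax(a_o)_s\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^{|\cE|}\mu_\star(x_o=s\mid\bz)\ge(1-2|\cE|\gamma)\,\mu_\star(x_o=s\mid\bz).
\end{equation}
By Proposition~\ref{prop:sweep} and Lemma~\ref{lem:ratio}, $|\den_\NN^{\bW_0}(\bz)_o-\den_\star(\bz)_o|\le2S|\cE|\gamma$.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[One block]\label{lem:block}
Let $\Psi\in\R^{S\times S}$ have entries in $[1/(SK^2),1/S]$. For every $D\ge1$ there is a block of width $D$, with weights in $[-D,D]$, such that whenever $\max_th_t=0$,
\[
\big|e^{\NN(h)_s}-Y_s\big|\le\frac{2S^2K^2}{D}\,Y_s\quad\text{for all }s\in[S],\qquad\text{where }Y_s=\sum_t\Psi_{st}e^{h_t}.
\]
\end{lemma}

\begin{proof}
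Let $M=\lceil D/S\rceil$ and join the consecutive points $(\log(j/M),\,j/M)$, $j\in[M]$, by segments. Read this polygon as a function of either coordinate, continued as a constant to the left. This gives
\begin{align*}
\Exp(r)&=1/M+\textstyle\sum_{j=1}^{M-1}\alpha_j\,\ReLU(r-\log(j/M)),&&r\le0,\\
\Log(Y)&=-\log M+\textstyle\sum_{j=1}^{M-1}\beta_j\,\ReLU(Y-j/M),&&0\le Y\le1.
\end{align*}
The coefficients are the changes of slope. The slopes lie in $[0,1]$ and $[0,M]$ respectively, so $|\alpha_j|\le1$ and $|\beta_j|\le M$. By monotonicity, $\Exp(r)$ and $e^r$ lie in a common interval $[(j-1)/M,\,j/M]$ with $j\in[M]$. The same is true of $e^{\Log(Y)}$ and $Y$.

Define $\NN(h)_s=\Log(\bar Y_s)$, where $\bar Y_s=\sum_t\Psi_{st}\,\Exp(h_t)$. The row sums of $\Psi$ are at most $1$, so $\bar Y_s\in[0,1]$ and
\[
|e^{\NN(h)_s}-Y_s|\le|e^{\Log(\bar Y_s)}-\bar Y_s|+|\bar Y_s-Y_s|\le2/M\le2S/D .
\]
Some $h_t$ is zero, so $Y_s\ge1/(SK^2)$, and the asserted bound follows.

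This map is a block. Its first hidden layer consists of the units $\ReLU(h_t-\log(j/M))$ and the constant $1$. Its second consists of the units $\ReLU(\bar Y_s-j/M)$ and the constant $1$. Each layer has $S(M-1)+1\le D$ units, and we pad with zeros. All weights have size at most $M\le D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We apply Lemma~\ref{lem:erm} to the loss $f_\bW=d^{-1}\|\bx-\den_\NN^\bW(\bz)\|_2^2$ and the weights $\bW_0$ of Theorem~\ref{thm:approx}, with
\[
R=S^2,\qquad p=2D(D+2S+1)\msum,\qquad\rho=B^{-15L}.
\]
Since $B\ge4$, we have $\log\lceil2B/\rho\rceil\le17L\log B$. Hence $t$ is at most the second term in the theorem.

Let $\Phi=\sum_{v\in\cV}(1+\|\phi_v\|_\infty)$. If the entries of $\bW$ and $\bW'$ differ by at most $\rho$, Lemma~\ref{lem:lip} below gives $\|a_o-a'_o\|_\infty\le\Phi/B$ for every leaf $o$. By Proposition~\ref{prop:sweep} and Lemma~\ref{lem:ratio},
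\[
|f_\bW-f_{\bW'}|\le2S\,\|\den_\NN^\bW(\bz)-\den_\NN^{\bW'}(\bz)\|_\infty\le4S^2\Phi/B\le4\Phi/D^2=:G .
\]
At a leaf, $\|\phi_v\|_\infty\le(S-1)^2+g_v^2$. Thus $\E\Phi\le S^2|\cV|\le2S^2|\cE|$, and $\E G\le S^6K^4|\cE|^2/D^2$.

Finally, $\den_\star$ is a conditional expectation, so $\E f_\bW-\Dsq(\den_\NN^\bW,\den_\star)$ does not depend on $\bW$. Therefore, with probability at least $1-\eta$,
\[
\Dsq(\den_\NN^{\widehat\bW},\den_\star)\le\Dsq(\den_\NN^{\bW_0},\den_\star)+\E G+t\le(16+1)\frac{S^6K^4|\cE|^2}{D^2}+t.\qedhere
\]
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[Changing the weights]\label{lem:lip}
Let $B\ge(SD)^2$, and let the entries of $\bW,\bW'\in\cW_{D,B}$ differ by at most $\rho$. On a common input, the corresponding solutions of \eqref{eq:sweep} satisfy
\[
\|a_o-a'_o\|_\infty\le\rho\,B^{14L}\sum_{v\in\cV}(1+\|\phi_v\|_\infty).
\]
\end{lemma}

\begin{proof}
All norms in this proof are $\ell_\infty$ norms. A weight matrix has at most $B$ columns and entries of size at most $B$. It therefore expands norms by a factor of at most $B^2$, and the difference of two corresponding matrices does so by at most $B\rho$. The maps $\ReLU$ and $\nrm$ fix $0$ and are $1$- and $2$-Lipschitz respectively. Changing the three matrices one at a time, and then the argument, we obtain on each edge
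\begin{equation}\label{eq:block}
\|F(a)\|\le2B^6(1+\|a\|),\qquad\|F(a)-F'(a')\|\le6B^5\rho\,(1+\|a\|)+2B^6\|a-a'\|.
\end{equation}
Put $\Delta_v=\|a_v-a'_v\|+\rho(1+\|a_v\|)$. As $2B^6+6B^5\le B^7$ for $B\ge4$, \eqref{eq:sweep} and \eqref{eq:block} give
\[
\Delta_v\le\rho\,(1+\|\phi_v\|)+B^7\sum_{u:\,u\to v}\Delta_u .
\]
Iterate this from $o$. Every node is reached once, after at most $2L$ steps.
\end{proof}

\section{Proof of Theorem~\ref{thm:cls}}\label{app:cls}

\begin{proof}
The ConvNet already has the form \eqref{eq:sweep}, with $o=\rt$ and output $\softmax(a_\rt)$. The only difference is at a leaf $v$, where $a_v=\phi_v=x_v$ is a scalar and $F_{v,\pa(v)}=\NN_v$.

\emph{Approximation.} A leaf block can be exact. Linear interpolation gives, for $x\in[S]$,
\[
\log\psi_v(s,x)=\log\psi_v(s,1)+\textstyle\sum_{j=1}^{S-1}c_{sj}\,\ReLU(x-j),\qquad|c_{sj}|\le4\log K\le D.
\]
This uses $S\le D$ nonnegative units, including the constant, which the second hidden layer copies. At the other nodes use Lemma~\ref{lem:block} for $\psi_v/(SK)$. All weights lie in $[-D,D]$, so they are admissible as before. Expand as in \eqref{eq:expand}, now summing only over the variables at non-leaf nodes. Each leaf contributes its exact factor $\psi_v(x_{\pa(v)},x_v)$, so \eqref{eq:lower} becomes $\mu_\NN^{\bW_0}(\cdot\mid\bx)\ge(1-2|\cE|\gamma)\,\mu_\star(\cdot\mid\bx)$. By Lemma~\ref{lem:ratio}, the squared error is at most $(4|\cE|\gamma)^2=64S^4K^4|\cE|^2/D^2$.

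\emph{Generalization.} The bounds \eqref{eq:block} also hold for leaf blocks, so Lemma~\ref{lem:lip} remains valid, with $\|\phi_v\|_\infty\le S$. The loss lies in $[0,2]$ and is $2$-Lipschitz in the output for the $\ell_1$ norm. By Lemma~\ref{lem:ratio}, it changes by at most $8\|a_\rt-a'_\rt\|_\infty$. Hence Lemma~\ref{lem:erm} applies with $R=2$, $p\le D(D+2S+1)\msum$, $\rho=B^{-15L}$ and
\[
G=8(S+1)|\cV|/B\le16|\cE|/D^2\le S^4K^4|\cE|^2/D^2.
\]
The risk again differs from the squared error by a constant, and the theorem follows.
\end{proof}

\end{document}
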